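\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\id}{\operatorname{id}}

\title{Consistency of Neural Jump Ordinary Differential Equations:\\
A Short Proof by Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neural Jump ODE (NJ-ODE) of Herrera, Krach and Teichmann predicts a
diffusion from irregularly timed observations. Their main theorem says that the
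optimally trained model converges to the conditional expectation as the networks
and the training set grow. Earlier proofs write the conditional expectation as
the integral of its time derivative and apply a universal approximation theorem
to that derivative. We give a proof that takes neither step. A short Fourier
argument shows that time integrals of sigmoid networks are dense in $L^2$ as soon
as consecutive observation times are distinct. Pythagoras' identity and the law
of large numbers then give the whole theorem, for both the theoretical and the
empirical loss. Of the diffusion we use only the Markov property, path continuity
and second moments.
\end{abstract}

%%% ==================================================================
\section{Introduction}

Many time series are samples, taken at irregular times, of a solution of a
stochastic differential equation (SDE)
\begin{equation}\label{equ:SDE}
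dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t
\end{equation}
with unknown coefficients. The forecast with the smallest mean squared error is
the conditional expectation $\hat X_t$ of $X_t$ given the observations so far.
\citet{HKT} proposed to learn it with the NJ-ODE and proved that this method is
consistent.

Their proof identifies the vector field that the model should learn. They derive
an integral formula for $\hat X$ by stochastic calculus, prove that its integrand
is continuous with an estimate for stochastic flows, approximate the integrand on
a compact set, and control the paths that leave this set. Later work has relaxed
the assumptions considerably, but still approximates the time derivative of
$\hat X$ (Section~\ref{sec:related}).

\textbf{Contribution.}
We prove the theorem without identifying a vector field. The entire approximation
step is carried by Lemma~\ref{lem:density}, which concerns an arbitrary random
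vector and an arbitrary positive, bounded random time, and which we prove from
scratch. Besides basic measure theory, the proof uses the textbook existence and
Markov theorem for \eqref{equ:SDE}, uniqueness of Fourier transforms,
Gr\"onwall's inequality and the scalar law of large numbers. It invokes no result
on neural networks and no lemma from the NJ-ODE literature.

\textbf{Precise statements.}
The main part describes the model and the idea. Appendices~\ref{sec:setup}
and~\ref{sec:optimal} fix the setting, and Appendix~\ref{sec:results} contains
the formal theorems with complete proofs.

%%% ==================================================================
\section{Problem statement}

The $\R^{d_X}$-valued process $X$ is observed at random dates
$0=t_0<t_1<\dots<t_n\le T$. The dates and their number are independent of $X$.
We write $\tau(t):=\max\{t_i : t_i\le t\}$ for the latest date up to time $t$.
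The training set consists of $N$ independent paths, each with its own dates.
From it, one wants to learn $\hat X$ for a new path.

%%% ==================================================================
\section{Background}

\textbf{Neural Jump ODE.}
The model of \citet{HKT} consists of three networks $\rho,f,g$ with joint weights
$\theta$. At each observation $\rho$ resets a latent state $H$. This state then
follows the ODE with vector field $f$, and $g$ reads off the prediction:
\begin{equation}\label{equ:model}
H_t=\rho(X_{\tau(t)})
 +\int_{\tau(t)}^t f\big(H_u,X_{\tau(t)},\tau(t),u-\tau(t)\big)\,du,
\qquad Y^\theta_t=g(H_t).
\end{equation}

\textbf{Objective function.}
On a single path, a predictor $Z$ incurs the loss
\begin{equation}\label{equ:loss}
\ell(Z):=\frac1n\sum_{i=1}^n
 \big(|X_{t_i}-Z_{t_i}|+|Z_{t_i}-Z_{t_i-}|\big)^2,
\end{equation}
where $|\cdot|$ is the Euclidean norm. Training minimizes $\hat\Phi_N(\theta)$,
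the average of $\ell(Y^\theta)$ over the $N$ training paths.

%%% ==================================================================
\section{Proposed method -- orthogonality instead of differentiation}

\textbf{One regression problem.}
Choose one of the $n$ observation intervals uniformly at random. Call its left
end $S$ and its length $R$, and put $U=(X_S,S)$. Suppose that $\rho$ and $g$ are
the identity and that $f$ is a network $F$ which ignores the latent state. Then
the expected loss equals
\[
\E\Big|X_{S+R}-X_S-\int_0^R F(U,u)\,du\Big|^2 .
\]
This is a least squares problem over a \emph{linear} space. By the Markov
property, the best prediction is a function of $(U,R)$. It is therefore enough to
show that no nonzero function $w$ of $(U,R)$ is orthogonal to this space.

\textbf{The two ends of the interval.}
A variable $w$ that is orthogonal to integrated sigmoids is also orthogonal to
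integrated complex exponentials. These can be integrated explicitly, and the
result says that $(U,R)$ and $(U,0)$ have the same $w$-weighted distribution.
Since $R>0$, this forces $w=0$.

%%% ==================================================================
\section{Main result -- theoretical convergence guarantee}

The following is Theorem~5.1 of \citet{HKT}. Its formal version consists of their
Theorems~E.2 and~E.13, which we prove as Theorems~\ref{thm:1} and~\ref{thm:2}.

\begin{theorem}[informal]
Train an NJ-ODE of size $M$ by minimizing $\hat\Phi_N$. If $M\to\infty$ and $N$
grows fast enough with $M$, then the output converges in $L^1$ to the conditional
expectation $\hat X$.
\end{theorem}

As in the original theorem, the error is measured just before the random
observation dates, and the search for optimal weights is not part of the
statement.

%%% ==================================================================
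\section{Related work}\label{sec:related}

\textbf{Convergence proofs for NJ-ODEs.}
\citet{KNT} extended the theorem to path-dependent processes with incomplete
observations, and \citet{HKST} extended it to input-output systems. Both assume
that the conditional expectation has a continuous time derivative. The former
also remark that continuity alone would suffice if a network approximated the
conditional expectation directly, without the ODE.

The closest work is \citet{KLT}, whose approximation strategy is the most
economical that we know. They assume only a square integrable generalized time
derivative (their Assumption~3) and approximate it in $L^2$ by the theorem of
\citet{Hornik}. For the SDE \eqref{equ:SDE}, that route still requires four
things: the integral formula for $\hat X$, the integrability of its integrand,
Hornik's theorem, and an estimate passing from the vector field to the output.
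Lemma~\ref{lem:density} replaces all four, and it applies even when no derivative
exists (Remark~\ref{rem:general}). These papers treat more general observation
schemes than we do, and the comparison concerns only the theorem of \citet{HKT}.

\textbf{Borrowed ideas.}
The passage from sigmoids through half-lines to Fourier transforms is the
argument of \citet{Cybenko}. What we add is to apply it to the time integral of a
network and to separate the two resulting boundary terms by their supports.
Lemma~\ref{lem:gap} condenses inequalities of \citet{HKT}; see also \citet{KNT}.
Imitating the identity by a difference quotient of the activation is a standard
device, used for instance by \citet{KL}. The proof of Theorem~\ref{thm:2}
combines the classical uniform law of large numbers \citep[cf.][]{Jennrich} with
the usual sieve argument \citep[cf.][]{White}. All of these steps are written out
below.

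%%% ==================================================================
\section{Conclusion}

The consistency of the NJ-ODE does not depend on the conditional expectation
solving an ODE. The loss sees the output only at the two ends of an interval of
positive length, and over such intervals integrated networks approximate every
square integrable function of the model's inputs. What remains is the standard
consistency argument for least squares regression.

%%% ==================================================================
\begin{thebibliography}{99}

\bibitem[Baldi(2017)]{Baldi}
P.~Baldi.
\emph{Stochastic Calculus: An Introduction Through Theory and Exercises}.
Springer, 2017.

\bibitem[Cybenko(1989)]{Cybenko}
G.~Cybenko.
Approximation by superpositions of a sigmoidal function.
\emph{Math. Control Signals Systems}, 2:303--314, 1989.
Correction, crediting R.~T. Melton, in 5:455, 1992.

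\bibitem[Heiss et~al.(2025)]{HKST}
J.~Heiss, F.~Krach, T.~Schmidt, and F.~B. Tambe-Ndonfack.
Nonparametric filtering, estimation and classification using neural jump ODEs.
\emph{Statistics \& Risk Modeling}, 2025. arXiv:2412.03271.

\bibitem[Herrera et~al.(2021)]{HKT}
C.~Herrera, F.~Krach, and J.~Teichmann.
Neural jump ordinary differential equations: Consistent continuous-time
prediction and filtering.
In \emph{ICLR}, 2021. arXiv:2006.04727.

\bibitem[Hornik(1991)]{Hornik}
K.~Hornik.
Approximation capabilities of multilayer feedforward networks.
\emph{Neural Networks}, 4:251--257, 1991.

\bibitem[Jennrich(1969)]{Jennrich}
R.~I. Jennrich.
Asymptotic properties of non-linear least squares estimators.
\emph{Ann. Math. Statist.}, 40:633--643, 1969.

\bibitem[Kidger and Lyons(2020)]{KL}
P.~Kidger and T.~Lyons.
Universal approximation with deep narrow networks.
In \emph{COLT}, 2020.

\bibitem[Krach et~al.(2022)]{KNT}
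F.~Krach, M.~N\"ubel, and J.~Teichmann.
Optimal estimation of generic dynamics by path-dependent neural jump ODEs.
arXiv:2206.14284, 2022. Published in \emph{Stochastic Process. Appl.}, 2026.

\bibitem[Krach et~al.(2026)]{KLT}
F.~Krach, O.~L\"othgren, and J.~Teichmann.
Operator neural jump ODEs: $L^2$-optimal prediction in function spaces.
arXiv:2607.23110, 2026.

\bibitem[White(1990)]{White}
H.~White.
Connectionist nonparametric regression: Multilayer feedforward networks can learn
arbitrary mappings.
\emph{Neural Networks}, 3:535--549, 1990.

\end{thebibliography}

%%% ==================================================================
\clearpage
\section*{Appendix}
\appendix

\section{Setup}\label{sec:setup}

\subsection{Stochastic process $X$}

Let $X$ solve \eqref{equ:SDE} on $(\Omega,\F,(\F_t)_{t\le T},\P)$ with a
deterministic initial value. The coefficients are Borel, and in the space
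variable they are Lipschitz and of linear growth, uniformly in time. The further
conditions of \citet{HKT}, such as boundedness of $\mu$, are not needed.

The basic theorem on such equations \citep[Chapter~9]{Baldi} states the
following. For each $(s,x)$ there is a unique continuous adapted solution
$X^{s,x}$ started from $x$ at time $s$, and
$\E\sup_{s\le t\le T}|X^{s,x}_t|^2<\infty$. The laws of $X^{s,x}_t$ depend
measurably on $(s,x,t)$, and $X$ is $(\F_t)$-Markov with these transition laws.
Put $m(x,s,r):=\E X^{s,x}_{s+r}$, which is continuous in $r$ by dominated
convergence. We use only these two consequences.
\begin{enumerate}[label=(X\arabic*),leftmargin=*]
\item $X$ is jointly measurable and adapted, and $\sup_t\E|X_t|^2<\infty$.
\item There is a Borel function $m(x,s,r)$, continuous in $r$ and with
$m(x,s,0)=x$, such that $\E[X_{s+r}\mid\F_s]=m(X_s,s,r)$ a.s.\ whenever
$0\le s\le s+r\le T$.
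\end{enumerate}

\subsection{Random observation dates and information}

The number $n\ge1$ and the dates $0=t_0<\dots<t_n\le T$ are random variables on a
second space $(\tilde\Omega,\tilde\F,\tilde\P)$, and $n$ is integrable. From now
on $\E$ refers to $\P\times\tilde\P$, while $\E_\P$ integrates over $\Omega$ with
the dates frozen. The index $k$ always ranges over the positive integers with
$\tilde\P(n\ge k)>0$.

The information $\A_t$ is generated by the pairs $(t_i,X_{t_i})$ with $t_i\le t$.
In particular,
\begin{equation}\label{equ:frozen}
\text{with the dates frozen, every $\A_t$-measurable variable is
$\F_{\tau(t)}$-measurable.}
\end{equation}
Let $\D$ be the set of $(\A_t)$-adapted $\R^{d_X}$-valued processes that are
jointly measurable and have left limits, so that \eqref{equ:loss} is defined. On
$\D$ we use the pseudometrics
\[
d_k(Z,Z'):=\E\big[\,|Z_{t_k-}-Z'_{t_k-}|\;\big|\;n\ge k\big].
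\]
\citet{HKT} call this the distance in
$L^1(\Omega\times[0,T],\P\times\lambda_k)$, where $\lambda_k$ is the law of
``$t_k-$'' given $n\ge k$. The formula above is how that distance is evaluated in
the proof of their Theorem~E.2, and it is made explicit in
\citet[Section~2.5]{KNT}. Equality $(\P\times\lambda_k)$-almost surely means
$d_k=0$.

\subsection{Networks and objective functions}

The sigmoid $a:\R\to\R$ is any Lipschitz function with distinct finite limits
$a(\pm\infty)$. A \emph{network} is a map $z\mapsto A_2\,a(A_1z+b_1)+b_2$, with
$a$ applied to each coordinate; for other architectures see
Remark~\ref{rem:deep}. Networks are bounded and Lipschitz, so \eqref{equ:model}
has a unique solution and $Y^\theta\in\D$.

Let $\Theta_M$ be the Euclidean space of weights for which $f$ and $\rho$ have
$M$ hidden neurons. The width of $g$ and the dimension of $H$ may be fixed or may
depend on $M$, provided that they are at least $d_X$ for large $M$. As in
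\citet{HKT}, we set
\[
\tilde\Theta_M:=\{\theta\in\Theta_M:|\theta|\le M\},\qquad
\Psi(Z):=\E\,\ell(Z),\qquad \Phi(\theta):=\Psi(Y^\theta).
\]
Given an i.i.d.\ sequence of copies of the path and its dates,
$\hat\Phi_N(\theta)$ is the average of $\ell(Y^\theta)$ over the first $N$. When
trained weights are inserted into $\Phi$ or $d_k$, they are held fixed. That is,
the model is evaluated on an independent path.

%%% ==================================================================
\section{Optimal approximation $\hat X$ of the stochastic process $X$}
\label{sec:optimal}

Define
\[
\hat X_t:=m\big(X_{\tau(t)},\tau(t),t-\tau(t)\big).
\]
This variable is $\A_t$-measurable. For $A\in\A_t$, (X2) and \eqref{equ:frozen}
give $\E_\P[\1_A(X_t-\hat X_t)]=0$, and integrating over the dates shows that
$\hat X_t=\E[X_t\mid\A_t]$. By (X2) we also have $\hat X\in\D$, with
\begin{equation}\label{equ:hatX}
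\hat X_{t_i}=X_{t_i},\qquad
\hat X_{t_i-}=m(X_{t_{i-1}},t_{i-1},t_i-t_{i-1})
 =\E_\P[X_{t_i}\mid\F_{t_{i-1}}].
\end{equation}

%%% ==================================================================
\section{Theoretical convergence results}\label{sec:results}

\subsection{Convergence with respect to the theoretical objective function}

\begin{theorem}\label{thm:1}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $\hat X$ minimizes $\Psi$ over $\D$, and every minimizer $Z$ satisfies
$d_k(Z,\hat X)=0$ for all $k$.
\item As $M\to\infty$, both $\inf_{\Theta_M}\Phi$ and
$\inf_{\tilde\Theta_M}\Phi$ converge to $\Psi(\hat X)$.
\item Let $\theta_M$ minimize $\Phi$ over $\Theta_M$ or over $\tilde\Theta_M$,
exactly or up to an error tending to $0$. Then $d_k(Y^{\theta_M},\hat X)\to0$ for
all $k$.
\end{enumerate}
\end{theorem}

Given the path and its dates, draw $I$ uniformly from $\{1,\dots,n\}$. Let
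$\|\cdot\|$ be the $L^2$-norm on the extended probability space, so that
$\|\xi_I\|^2=\E[\frac1n\sum_{i=1}^n|\xi_i|^2]$. Write
\[
S:=t_{I-1},\quad R:=t_I-S,\quad V:=X_{t_I},\quad
Z_-:=Z_{t_I-},\quad Z_+:=Z_{t_I}.
\]
Then $V$ and $X_S$ are square integrable by (X1) and Fubini's theorem, and
\begin{equation}\label{equ:Psi}
\Psi(Z)=\big\|\,|V-Z_+|+|Z_+-Z_-|\,\big\|^2,\qquad
\Psi(\hat X)=\|V-\hat X_-\|^2 .
\end{equation}
We need two lemmas. The first says that the excess loss controls $d_k$, and the
second allows us to make the excess loss small.

\begin{lemma}\label{lem:gap}
$\Psi(\hat X)$ and $\|\hat X_-\|$ are finite. With
$c_k:=\tilde\P(n\ge k)^2/\E[n]>0$, every $Z\in\D$ satisfies
\[
\Psi(Z)\ge\Psi(\hat X)+c_k\,d_k(Z,\hat X)^2 .
\]
\end{lemma}

\begin{proof}
Put $D_i:=\hat X_{t_i-}-Z_{t_i-}$ and freeze the dates. By \eqref{equ:frozen},
$Z_{t_i-}$ is $\F_{t_{i-1}}$-measurable. Hence \eqref{equ:hatX} and Pythagoras'
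identity give
\[
\E_\P|X_{t_i}-Z_{t_i-}|^2=\E_\P|X_{t_i}-\hat X_{t_i-}|^2+\E_\P|D_i|^2,
\]
where both sides are infinite if $Z_{t_i-}\notin L^2(\P)$. Average over $i$ and
over the dates. Together with the triangle inequality in \eqref{equ:Psi}, this
yields
\[
\Psi(Z)\ge\|V-Z_-\|^2=\Psi(\hat X)+\|D_I\|^2 .
\]
The choice $Z=0$ proves the finiteness claims. Finally, by Cauchy--Schwarz,
\[
\big(\E[\1_{\{n\ge k\}}|D_k|]\big)^2
\le\E[n]\;\E\big[\1_{\{n\ge k\}}\tfrac1n|D_k|^2\big]
\le\E[n]\,\|D_I\|^2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:density}
Let $U$ be any random vector in $\R^p$ and $R$ any random variable in $(0,T]$. As
$F$ ranges over the networks $\R^{p+1}\to\R^q$, the variables
$\int_0^RF(U,u)\,du$ are dense in the space of square integrable $\R^q$-valued
functions of $(U,R)$.
\end{lemma}

\begin{proof}
Networks can be placed side by side, so we may take $q=1$. The integrals form a
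linear space of bounded variables. Let $w$ be a square integrable function of
$(U,R)$ orthogonal to this space. We must show that $w=0$.

Fix $\alpha\in\R^p$ and $\beta\in\R$. For bounded Borel
$\varphi:\R\to\mathbb{C}$, put
\[
\Lambda(\varphi):=\E\Big[w\int_0^R\varphi(\alpha\cdot U+\beta u)\,du\Big].
\]
The kernel of $\Lambda$ is a linear space, closed under bounded pointwise limits.
By orthogonality it contains the constants and the functions
$y\mapsto a(j^2(y-c)-j)$. As $j\to\infty$, the latter tend to $a(+\infty)$ for
$y>c$ and to $a(-\infty)$ for $y\le c$. So the kernel contains every
$\1_{(c,\infty)}$, hence every step function built from intervals $(c,c']$, and
hence $y\mapsto e^{\im y}$. For this function the inner integral is explicit, and
multiplying by $\im\beta$ gives
\[
\E\big[w\,e^{\im(\alpha\cdot U+\beta R)}\big]
 -\E\big[w\,e^{\im\alpha\cdot U}\big]=0 .
\]
Since $\alpha$ and $\beta$ were arbitrary, the finite signed measures
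\[
B\mapsto\E[w\,\1_B(U,R)]\qquad\text{and}\qquad B\mapsto\E[w\,\1_B(U,0)]
\]
on $\R^{p+1}$ have the same Fourier transform, so they are equal. The first is
carried by $\R^p\times(0,T]$ and the second by $\R^p\times\{0\}$. Therefore both
vanish. As $w$ is a function of $(U,R)$, it follows that $w=0$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Lemma~\ref{lem:gap} gives (i) and shows that (ii) implies (iii). It also gives
$\Psi(\hat X)\le\inf_{\Theta_M}\Phi\le\inf_{\tilde\Theta_M}\Phi$, so only an
upper bound on the last term remains to be proved.

Let $\varepsilon>0$ and $U:=(X_S,S)$. By \eqref{equ:hatX}, the square integrable
variable $\hat X_--X_S=m(X_S,S,R)-X_S$ is a function of $(U,R)$. Approximating it
by Lemma~\ref{lem:density} and using \eqref{equ:Psi}, we find a network $F$ such
that $G:=\int_0^RF(U,u)\,du$ satisfies
\begin{equation}\label{equ:good}
\|V-X_S-G\|^2<\Psi(\hat X)+\varepsilon .
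\end{equation}
Take a latent state of dimension $d_X$ and $f(h,x,s,r):=F(x,s,r)$. If
$\rho=g=\id$ is admitted, as it is in the proof of \citet{HKT}, then $Y_+=V$ and
$Y_-=X_S+G$, and the loss is the left-hand side of \eqref{equ:good}.

To stay within sigmoid networks, pick $b$ with $a'(b)\ne0$. Such a point exists
because $a$ is Lipschitz and not constant. Let $\rho$ and $g$ both be the
coordinatewise map
\[
\iota_\delta(x):=\frac{a(b+\delta x)-a(b)}{\delta\,a'(b)},
\]
a network with $d_X$ neurons. As $\delta\to0$, we have $\iota_\delta\to\id$
locally uniformly, and $|\iota_\delta(x)|\le C|x|$ with $C$ independent of
$\delta$. By dominated convergence,
\[
Y_+=\iota_\delta(\iota_\delta(V))\to V,\qquad
Y_-=\iota_\delta(\iota_\delta(X_S)+G)\to X_S+G\qquad\text{in }L^2 .
\]
So for a small $\delta$ we obtain weights $\theta$ with
$\Phi(\theta)<\Psi(\hat X)+\varepsilon$. Padded with zeros, they belong to
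$\tilde\Theta_M$ for all large $M$. This proves (ii).
\end{proof}

\subsection{Convergence of the Monte Carlo approximation}

\begin{theorem}\label{thm:2}
The functions $\Phi$ and $\hat\Phi_N$ attain their minima on $\tilde\Theta_M$.
Let $v_M$ be the minimal value of $\Phi$ and let $\theta_{M,N}$ be a minimizer of
$\hat\Phi_N$ on this set.
\begin{enumerate}[label=(\roman*),nosep]
\item Fix $M$ and let $N\to\infty$. Almost surely, $\hat\Phi_N\to\Phi$ uniformly
on $\tilde\Theta_M$, and both $\Phi(\theta_{M,N})$ and
$\hat\Phi_N(\theta_{M,N})$ converge to $v_M$.
\item There is a deterministic increasing sequence $(N_M)$ such that, almost
surely, $d_k(Y^{\theta_{M,N_M}},\hat X)\to0$ for all $k$. If the minimizers are
chosen measurably, this convergence also holds in mean over the training data.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\theta\in\tilde\Theta_M$ the three networks are bounded by a constant $C_M$.
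Hence $|H_t|\le(1+T)C_M$, and
\[
0\le\ell(Y^\theta)\le\frac1n\sum_{i=1}^n\big(|X_{t_i}|+3C_M\big)^2,
\]
which is integrable by (X1). On bounded sets the networks are jointly Lipschitz
in their weights and inputs. Gr\"onwall's inequality applied to
\eqref{equ:model} therefore shows that $\theta\mapsto\ell(Y^\theta)$ is
continuous for each path. Thus $\hat\Phi_N$ and $\Phi$ are continuous on the
compact set $\tilde\Theta_M$ and attain their minima.

Let $\eta_\delta$ be the supremum of $|\ell(Y^\theta)-\ell(Y^{\theta'})|$ over
$\theta,\theta'\in\tilde\Theta_M$ with $|\theta-\theta'|\le\delta$, and let
$\eta^{(j)}_\delta$ be its value on the $j$-th training path. By uniform
continuity and dominated convergence, $\E\eta_\delta\to0$ as $\delta\to0$. For a
finite $\delta$-net $\Gamma\subset\tilde\Theta_M$,
\[
\Delta_{M,N}:=\sup_{\tilde\Theta_M}|\hat\Phi_N-\Phi|
\le\max_{\Gamma}|\hat\Phi_N-\Phi|
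 +\frac1N\sum_{j=1}^N\eta_\delta^{(j)}+\E\eta_\delta .
\]
By the law of large numbers, the right-hand side tends to $2\E\eta_\delta$ a.s.\
and in $L^1$. Letting $\delta\to0$ along a sequence, we get $\Delta_{M,N}\to0$
a.s.\ and in $L^1$ as $N\to\infty$. The minima of two functions differ by at most
their uniform distance, so
\[
|\hat\Phi_N(\theta_{M,N})-v_M|\le\Delta_{M,N},\qquad
0\le\Phi(\theta_{M,N})-v_M\le2\Delta_{M,N}.
\]
This proves (i).

Now choose $N_M$ increasing with $\E\Delta_{M,N_M}\le2^{-M}$. These bounds are
summable, so $\Delta_{M,N_M}\to0$ a.s.\ and in $L^1$. By Lemma~\ref{lem:gap},
\[
c_k\,d_k(Y^{\theta_{M,N_M}},\hat X)^2
\le\big(v_M-\Psi(\hat X)\big)+2\Delta_{M,N_M}.
\]
The first term tends to $0$ by Theorem~\ref{thm:1}(ii), which proves (ii).
\end{proof}

\begin{rem}\label{rem:deep}
Both theorems hold with any fixed number $L$ of hidden layers. In the proof of
Theorem~\ref{thm:1}, take $\rho=g=\iota_\delta^{\circ L}$ and replace $F$ by
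$\iota_\delta^{\circ(L-1)}\circ F$; the limits as $\delta\to0$ are the same. They
also hold if $\rho$ and $g$ have linear shortcuts that make the identity
available. Then $\iota_\delta$ is not needed, and in the proof of
Theorem~\ref{thm:2} one bounds $|H_t|$ and $|Y^\theta_t|$ by a constant times
$1+|X_{\tau(t)}|$, which still gives an integrable bound on the loss.
\end{rem}

\begin{rem}\label{rem:general}
The proofs apply to every process satisfying (X1) and (X2). An example is
$X_t=W_t+\gamma(t)$ with a continuous, nowhere differentiable function $\gamma$.
Here $m(x,s,r)=x+\gamma(s+r)-\gamma(s)$ is not absolutely continuous in $r$. So
$\hat X$ solves no ODE between observations, and yet the NJ-ODE converges to it.
\end{rem}

\end{document}
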